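# Convex receptive fields and competition in Dale networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which threshold-linear networks obeying Dale's law have convex receptive fields, assuming that every positive input produces exactly one fixed point. The receptive fields, viewed as sets of positive inputs, are convex if and only if the neurons compete: in every attainable state, no silent neuron has a positive effective synapse onto another silent excitatory neuron. If competition fails in a state with at least three silent excitatory neurons, then some line segment of inputs generates a code with no convex realization in any dimension. Thus Dale's law, which is known to make the code of all nonnegative inputs convex, does not by itself produce convex receptive fields. For weakly coupled networks we give a graph rule for convexity at all synaptic strengths. When inhibitory neurons do not synapse onto each other, we use inverse $M$-matrices to characterize both the networks with convex receptive fields and the networks whose code is convex on every convex stimulus set.

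**Keywords:** Dale's law, receptive fields, convex neural codes, inverse $M$-matrices

**MSC codes:** 92B20, 15B48, 90C33

## 1. Introduction

We investigate the receptive fields of recurrent threshold-linear networks in which each neuron is either excitatory or inhibitory, a constraint known as Dale's law. Receptive fields in several sensory areas are approximately convex. This observation underlies the theory of convex neural codes [7, 9, 10], and it raises the question of which circuits produce such fields.

One-layer feedforward networks do so because their receptive fields are half-spaces [14, 16]. For recurrent networks, the literature has concentrated on the collection of activity patterns that occur as the input ranges over all allowed values [8, 15, 19]. In particular, Milićević and Itskov [19] proved that this collection is a convex code for every generic Dale network, and they proposed that this might explain the prevalence of convex receptive fields. Their theorem provides *some* family of convex sets with the right intersection patterns. It leaves open whether the sets of inputs that drive the neurons are convex. It also leaves open whether the code stays convex when the inputs come from a low-dimensional stimulus space.

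We address both questions for Dale networks with a unique fixed point for each positive input. We prove that the receptive fields are convex exactly when certain effective synapses are non-positive, a property we call competition. We then show that convexity of the codes along line segments forces convexity of the actual receptive fields, on every convex stimulus set that always leaves at least three excitatory neurons silent. Without inhibitory-to-inhibitory synapses, both kinds of convexity have exact descriptions by inverse $M$-matrices.

Two further results concern more special architectures. With one uniformly connected inhibitory neuron, sparse responses have convex receptive fields for any excitatory graph, provided the excitatory weights obey an explicit bound. With a smooth threshold nonlinearity and unique nondegenerate responses, convex receptive fields force the nonlinearity itself to be convex. This last result assumes that there are no inhibitory-to-inhibitory synapses, that all excitatory neurons are inhibited, and that some pair of them has a nonzero net interaction.

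The closest earlier criterion that we know concerns feedforward networks. Going beyond the input convex networks of [1], Gagneux, Massias, Soubies and Gribonval [12] characterized the convexity of a function computed by a feedforward ReLU network through sign conditions on path products at the places where a neuron switches. Our Theorem 3.4 is a criterion of the same type for the receptive fields of a recurrent network. In another direction, Cottle [5] used $M$-matrices to characterize monotonicity in parametric linear complementarity problems. The facts about inverse $M$-matrices that we use are classical [11, 17, 22].

Section 2 defines receptive fields and the code of a stimulus set. The results are stated in Section 3, discussed in Section 4, and proved in Section 5. Appendix A treats the complexity of testing convexity.

## 2. Preliminaries: The receptive fields of Dale networks

We use the model of [19]. The firing rates of $n$ neurons obey

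$$\dot x=-x+[Wx+b]_+, \tag{2.1}$$

where $[y]_+=\max(0,y)$ is applied to each coordinate. The neurons are divided into an excitatory set $\mathcal E$ and an inhibitory set $\mathcal I$. A *Dale matrix* $W$ has zero diagonal, nonnegative columns indexed by $\mathcal E$, and non-positive columns indexed by $\mathcal I$. It is *weakly coupled* if its Frobenius norm is less than $1$.

We say that $j$ *inhibits* $i$ if $W_{ij}<0$. The excitatory neurons that are inhibited by some neuron form the set $\mathcal E_{\mathcal I}$, and the remaining ones form $\mathcal E_{\mathcal U}$. We write $\bar\sigma$ for the complement of $\sigma$, $W_{\sigma\tau}$ for a submatrix, $W_\sigma=W_{\sigma\sigma}$, and $\mathbf 1$ for the all-ones vector. The spectral radius is $\rho$, taken to be $0$ for an empty matrix. Vector inequalities are coordinatewise, and $\Omega=\mathbb R^n_{>0}$.

**Definition 2.1.** A Dale matrix has *unique responses* if (2.1) has exactly one fixed point $x(b)$ for each $b\in\Omega$. In this case:

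- The *receptive field* of $i\in\mathcal E$ is $U_i=\{b\in\Omega\mid x_i(b)>0\}$.
- A *stimulus set* is a non-empty convex set $X\subset\Omega$ that is open in its affine hull.
- The *code* of a stimulus set is $\mathcal C(W,X)=\{\mathcal E\cap\operatorname{supp}x(b)\mid b\in X\}$.

Weakly coupled networks have unique responses, because $x\mapsto[Wx+b]_+$ is a contraction. Stimulus sets arise when an open convex stimulus space in $\mathbb R^d$ drives the network through an affine map. The receptive fields in that space are the preimages of the sets $U_i\cap X$.

A code is *convex* if there are open convex sets $V_i$ in some Euclidean space such that its non-empty codewords are exactly the non-empty sets of the form $\{i\mid p\in V_i\}$. We need two facts from [9, Lemmas 2.5 and 3.3].

**(C1)** A code with a unique maximal codeword is convex.

**(C2)** If the restrictions of the codewords to three neurons $1,2,3$ include $12$ and $13$, but include neither $1$ nor $123$, then the code is not convex.

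**Example 2.2.** Let $\mathcal E=\{1,2,3\}$, $\mathcal I=\{4\}$, and

$$W=\frac13\begin{pmatrix}0&1&1&-1\\0&0&0&-1\\0&0&0&-1\\0&0&0&0\end{pmatrix},\qquad b(t)=\begin{pmatrix}8/3\\3-t\\3+t\\9\end{pmatrix},\qquad -2<t<2 .$$

This network is weakly coupled, and its code over all inputs is the convex code $2^{\mathcal E}$. Along the segment, however, $x_2=[-t]_+$, $x_3=[t]_+$ and $x_1=\frac13[\,|t|-1\,]_+$. Neuron $1$ has two separate fields, and the code $\{12,2,\varnothing,3,13\}$ is not convex by (C2).

## 3. The main results

As in [19], we impose a generic condition throughout.

**Ground Assumption.** All principal submatrices of $A=I-W$ are nonsingular.

### 3.1. Attainable states and effective synapses

A set $\sigma\subset[n]$ is an *attainable state* if it is the support of a fixed point for some $b\in\Omega$. States include the active inhibitory neurons. They are described by a variant of the graph and spectral conditions of [19].

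**Proposition 3.1.** *Let $W$ be a Dale matrix, and let $\sigma^\circ$ be the set of excitatory neurons that no member of $\sigma$ inhibits. Then $\sigma$ is attainable if and only if*

1. *every neuron outside $\sigma$ is inhibited by a member of $\sigma$, and*
2. $\rho(W_{\sigma^\circ})<1$.

*Every superset of an attainable state is attainable.*

**Definition 3.2.** The *effective synapses* in the state $\sigma$ are the entries of the matrix

$$W^\sigma=W_{\bar\sigma}+W_{\bar\sigma\sigma}(I-W_\sigma)^{-1}W_{\sigma\bar\sigma}.$$

The state $\sigma$ is *competitive* if $W^\sigma_{ij}\le0$ for all distinct $i,j\notin\sigma$ with $i\in\mathcal E$.

The entry $W^\sigma_{ij}$ measures the drive that $i$ receives when $j$ begins to fire, including the part relayed by the active neurons. Indeed, at any fixed point whose support contains $\sigma$, the total input $h=Wx+b$ satisfies

$$h_{\bar\sigma}=b_{\bar\sigma}+W_{\bar\sigma\sigma}A_\sigma^{-1}b_\sigma+W^\sigma x_{\bar\sigma}. \tag{3.1}$$

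The diagonal entries of $W^\sigma$ decide whether responses are unique.

**Proposition 3.3.** *A Dale matrix has unique responses if and only if $\rho(W_{\mathcal E_{\mathcal U}})<1$ and $W^\sigma_{jj}<1$ for all attainable $\sigma$ and all $j\notin\sigma$. In that case $x(b)$ is continuous, and all principal minors of $I-W^\sigma$ are positive for every attainable $\sigma$.*

### 3.2. Characterization of convex receptive fields

The off-diagonal entries decide convexity.

**Theorem 3.4.** *Let $W$ be a Dale matrix with unique responses, and let $i\in\mathcal E$. Then $U_i$ is convex if and only if*

$$W^\sigma_{ij}\le0\quad\text{for all attainable }\sigma\not\ni i\text{ and all }j\notin\sigma\cup\{i\}.$$

*In particular, all receptive fields are convex if and only if all attainable states are competitive.*

Non-convex sets can have a convex code, so convexity of codes is a priori a much weaker requirement. The next theorem shows that it is nearly equivalent once it is imposed along all segments.

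**Theorem 3.5.** *Let $W$ be a Dale matrix with unique responses. Suppose that $\mathcal C(W,X)$ is convex for every open line segment $X\subset\Omega$. Then every attainable state $\sigma$ with $|\mathcal E\setminus\sigma|\ge3$ is competitive. Moreover, if each input in a stimulus set $X$ leaves at least three excitatory neurons silent, then all the sets $U_i\cap X$ are convex.*

The three silent neurons may vary with the input. The restriction disappears if we consider two uncoupled copies $W\oplus W$ of the network.

**Corollary 3.6.** *Let $W$ be a Dale matrix with unique responses and $|\mathcal E_{\mathcal I}|\ge2$. All its receptive fields are convex if and only if $\mathcal C(W\oplus W,X)$ is convex for every stimulus set $X\subset\Omega\times\Omega$.*

### 3.3. A graph rule for convexity

The *connectivity graph* of $W$ records the type of each neuron and has an arc $j\to i$ whenever $W_{ij}\ne0$. A simple directed path from $j$ to an excitatory neuron $i\neq j$ is *facilitating* if

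- it has an even number of inhibitory arcs, possibly zero,
- $j$ is inhibited by some neuron, and
- $i$ is inhibited by some neuron other than $j$.

**Theorem 3.7.** *Let $G$ be a connectivity graph and $i\in\mathcal E$. The field $U_i$ is convex for every weakly coupled Dale matrix with graph $G$ if and only if no facilitating path ends at $i$.*

For instance, a single synapse between two inhibited excitatory neurons is a facilitating path. When such a path is present, convexity depends on the synaptic strengths, and it can be hard to decide.

**Proposition 3.8.** *Deciding whether a weakly coupled rational Dale matrix has only convex receptive fields is coNP-complete, even when $|\mathcal E|=2$.*

### 3.4. Networks without disinhibition and inverse $M$-matrices

Suppose now that $W_{\mathcal I}=0$, as happens whenever there is a single inhibitory neuron. The neurons in $\sigma_0=\mathcal I\cup\mathcal E_{\mathcal U}$ are then active for every positive input. Assume that $\mathcal E_{\mathcal I}\ne\varnothing$, and define the *lateral interaction matrix*

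$$K=I-W^{\sigma_0},\qquad\text{so that}\qquad K^{-1}=\big((I-W)^{-1}\big)_{\mathcal E_{\mathcal I}}.$$

If all excitatory neurons are inhibited, then $K=I-W_{\mathcal E}-W_{\mathcal E\mathcal I}W_{\mathcal I\mathcal E}$.

A *nonsingular $M$-matrix* has the form $cI-N$ with $N\ge0$ and $c>\rho(N)$. Its inverse is called an *inverse $M$-matrix*. Up to positive diagonal scalings, inverse $M$-matrices are the Green's functions of transient Markov chains [11].

**Theorem 3.9.** *Let $W$ be a Dale matrix with $W_{\mathcal I}=0$ and $\rho(W_{\mathcal E_{\mathcal U}})<1$. Then $W$ has unique responses and convex receptive fields if and only if $K$ is an inverse $M$-matrix.*

The entry $(K^{-1})_{ij}$ equals $\partial x_i/\partial b_j$ when all neurons are active. For networks with unique responses and $W_{\mathcal I}=0$, the exponentially many conditions of Theorem 3.4 therefore reduce to measurements in one state: stimulating a neuron of $\mathcal E_{\mathcal I}$ must not raise the rate of another.

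In this class we also obtain an exact answer for codes.

**Theorem 3.10.** *Let $W$ be a Dale matrix with unique responses and $W_{\mathcal I}=0$. The following are equivalent.*

1. *$\mathcal C(W,X)$ is convex for every stimulus set $X$.*
2. *$\mathcal C(W,X)$ is convex for every open line segment $X\subset\Omega$.*
3. *Every proper principal submatrix of $K$ is an inverse $M$-matrix.*
4. *For every stimulus set $X$, either $\mathcal E\in\mathcal C(W,X)$ or all the sets $U_i\cap X$ are convex.*

The two matrix conditions differ. The matrix

$$K=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix}$$

satisfies condition 3, although $(K^{-1})_{13}>0$.

When $|\mathcal E_{\mathcal I}|\ge4$, condition 3 and Lemma 5.2 below give

$$K_{ij}\ge0\qquad\text{and}\qquad K_{ij}K_{kk}\ge K_{ik}K_{kj}\qquad\text{for distinct }i,j,k.$$

Convexity of all the codes thus rules out net lateral excitation, such as the center of a Mexican hat profile. It also requires net lateral inhibition to be transitive.

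Strong recurrent excitation is nevertheless allowed. Suppose all weights between excitatory neurons equal $\omega$, and a uniform inhibitory loop has gain $g\ge\omega$. Then $K=(1+\omega)I+(g-\omega)\mathbf 1\mathbf 1^T$ is an inverse $M$-matrix.

### 3.5. Sparse activity under uniform inhibition

A network has *uniform inhibition of gain* $g=uv$ if it has one inhibitory neuron, which receives weight $v>0$ from every excitatory neuron and sends weight $-u<0$ to each of them. A fixed point is *$s$-sparse* if at most $s$ excitatory neurons are active. The next result allows any network size and any excitatory graph, and it does not assume unique responses.

**Theorem 3.11.** *Let $s\ge2$ be an integer, and let $g,\omega>0$ satisfy $(s-1)\omega<1$ and*

$$\frac1g+\frac{s}{1-(s-1)\omega}\le\frac1\omega . \tag{3.2}$$

*Suppose that $W$ has uniform inhibition of gain $g$ and that all entries of $W_{\mathcal E}$ are at most $\omega$. Then each positive input has at most one $s$-sparse fixed point. If such a fixed point $x(b)$ exists for every $b$ in a stimulus set $X$, then $\{b\in X\mid x_i(b)>0\}$ is convex for all $i\in\mathcal E$.*

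*Conversely, suppose that $(s-1)\omega<1$ and (3.2) fails. Then some network of this form with $s+2$ excitatory neurons has unique responses and a non-convex receptive field.*

For fixed $g$ and large $s$, the critical weight is therefore asymptotic to $1/(2s)$. After normalization, (3.2) is Willoughby's bound for inverse $M$-matrices [22]. We derive the estimate we need directly.

### 3.6. The role of the transfer function

Finally, let $W_{\mathcal I}=0$ and $\mathcal E_{\mathcal U}=\varnothing$. Replace the transfer function of the excitatory neurons by a $C^1$ function $\phi$ that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. Put $J=W_{\mathcal E}+W_{\mathcal E\mathcal I}W_{\mathcal I\mathcal E}$. The fixed points are given by $x_{\mathcal E}=\phi(h)$, where

$$\Phi(h):=h-J\phi(h)=b_{\mathcal E}+W_{\mathcal E\mathcal I}b_{\mathcal I}. \tag{3.3}$$

We say that responses are *unique and nondegenerate* if $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^{\mathcal E}$.

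**Theorem 3.12.** *In this setting, suppose that responses are unique and nondegenerate and that $J$ is not diagonal. All receptive fields are convex if and only if*

1. *$\phi$ is convex, and*
2. *$I-gJ$ is an inverse $M$-matrix whenever $0<g<\sup\phi'$.*

*In that case the sets $\{b\in\Omega\mid x_i(b)>r\}$ are convex for all $i\in\mathcal E$ and $r\ge0$.*

## 4. Discussion

Among Dale networks with unique responses, convex receptive fields are equivalent to competition (Theorem 3.4). Dale's law does not guarantee competition, even under weak coupling. The explanation proposed in [19] therefore needs an additional hypothesis, and Theorem 3.11 supplies one in the form of uniform inhibition, sparse activity and bounded excitatory weights.

Theorems 3.5 and 3.10 also lend support to the combinatorial approach to neural coding. In the networks they cover, a failure of competition can be detected from the binary activity of three neurons along a suitable segment of inputs, unless it occurs only when nearly all excitatory neurons fire.

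The two conditions of Theorem 3.12 have experimental counterparts in the visual cortex, where transfer functions are expansive [20] and stimulating one excitatory neuron has a mostly suppressive effect on the others [3]. We do not claim that cortical circuits satisfy these conditions exactly. Our necessary conditions concern convexity on all convex stimulus sets, and a network that violates them may still have convex fields for a particular family of inputs.

Like the convexity theorem of [19], our results concern fixed points regardless of stability. Under weak coupling these fixed points are globally stable [19]. Two classification problems remain open. One is to classify multistable networks, for which we have only sufficient conditions. The other is to extend Theorem 3.10 to $W_{\mathcal I}\neq0$, where Theorem 3.5 leaves undecided the states with one or two silent excitatory neurons.

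## 5. Proofs

For a square matrix $B$ define

$$F_B(z)=B[z]_+-[-z]_+ .$$

This map is continuous, positively homogeneous, and linear on each orthant. It is the identity on the non-positive orthant. Since $F_A(h)=h-W[h]_+$, the fixed points of (2.1) correspond bijectively to the solutions of $F_A(h)=b$, through $x=[h]_+$ and $h=Wx+b$.

If $F_A(h)=0$ and $\sigma=\{k\mid h_k>0\}$, then $A_\sigma h_\sigma=0$. The Ground Assumption gives $\sigma=\varnothing$, and hence $h=0$. By homogeneity there is a constant $c>0$ with

$$\|F_A(h)\|\ge c\|h\|\quad\text{for all }h. \tag{5.1}$$

### 5.1. Tools from matrix theory

Write $B/\eta=B_{\bar\eta}-B_{\bar\eta\eta}B_\eta^{-1}B_{\eta\bar\eta}$ for the Schur complement, so that $A/\sigma=I-W^\sigma$. For disjoint $\eta,\gamma$ we use the standard identities

$$\det B_{\eta\cup\gamma}=\det B_\eta\,\det(B/\eta)_\gamma,\qquad (B/\eta)/\gamma=B/(\eta\cup\gamma),\qquad (B/\eta)^{-1}=(B^{-1})_{\bar\eta}.$$

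A *$P$-matrix* is a matrix whose principal minors are all positive. This class is closed under taking principal submatrices, Schur complements and inverses.

**Lemma 5.1** ([2, Chapter 6], [6, Chapter 3], [21]).

1. *If $B$ is a $P$-matrix, then $F_B$ is a homeomorphism, and there is $y>0$ with $By>0$.*
2. *$B$ is a $P$-matrix if and only if every $y\neq0$ has a coordinate with $y_k(By)_k>0$.*
3. *A matrix with non-positive off-diagonal entries is a nonsingular $M$-matrix if and only if it is a $P$-matrix. In that case its inverse is nonnegative.*

The following characterization is also known; see [17].

**Lemma 5.2.** *A $P$-matrix $K$ is an inverse $M$-matrix if and only if $(K/\eta)_{ij}\ge0$ for all $\eta$ and all distinct $i,j\notin\eta$.*

*Proof.* If $K^{-1}$ is a nonsingular $M$-matrix, then so is $(K^{-1})_{\bar\eta}$. Its inverse $K/\eta$ is therefore nonnegative. Conversely, for $\bar\eta=\{i,j\}$ we have $(K^{-1})_{ij}=-(K/\eta)_{ij}/\det(K/\eta)\le0$, and Lemma 5.1(3) applies. ∎

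### 5.2. Proofs of Propositions 3.1 and 3.3

*Proof of Proposition 3.1.* A fixed point satisfies $Ax\ge b$, and any $x\ge0$ is a fixed point for $b=Ax$. So $\sigma$ is attainable if and only if

$$Ax>0\quad\text{for some }x\ge0\text{ with support }\sigma. \tag{5.2}$$

Adding small positive coordinates to $x$ shows that supersets of attainable states are attainable.

Assume (5.2). For $k\notin\sigma$ we have $(Wx)_k<0$, which gives condition 1 and $\sigma^\circ\subset\sigma$. The rows in $\sigma^\circ$ give $W_{\sigma^\circ}x_{\sigma^\circ}<x_{\sigma^\circ}$. Since $W_{\sigma^\circ}\geq0$ and $x_{\sigma^\circ}>0$, condition 2 follows.

Conversely, assume both conditions. Put $x_{\sigma^\circ}=(I-W_{\sigma^\circ})^{-1}\mathbf 1>0$. Give the other excitatory members of $\sigma$ the rate $\varepsilon$, and the inhibitory members the rate $L$. For small $\varepsilon>0$, the coordinates of $Ax$ in $\sigma^\circ$ are positive and do not depend on $L$. Every other neuron is either an inhibitory member of $\sigma$ or is inhibited by one. Its coordinate of $Ax$ is therefore positive for large $L$. ∎

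We next describe $F_A$ near a point $h^*$. Let $\sigma$, $\gamma$ and $\nu$ be the sets on which $h^*$ is positive, zero and negative, and put $B=(A/\sigma)_\gamma$. For $h$ near $h^*$, the equation $F_A(h)=b$ is equivalent to

$$\begin{aligned}F_B(h_\gamma)&=b_\gamma-A_{\gamma\sigma}A_\sigma^{-1}b_\sigma,\\ h_\sigma&=A_\sigma^{-1}\big(b_\sigma-A_{\sigma\gamma}[h_\gamma]_+\big),\\ h_\nu&=b_\nu-A_{\nu\sigma}h_\sigma-A_{\nu\gamma}[h_\gamma]_+ .\end{aligned}\tag{5.3}$$

In particular, $F_A$ is a local homeomorphism at $h^*$ if $\gamma=\varnothing$ or $B$ is a $P$-matrix. The next lemma says that positive inputs can probe the small network $B$ in every direction. Vectors in $\mathbb R^\gamma$ are extended by zeros.

**Lemma 5.3.** *Let $\sigma$ be attainable, let $\varnothing\ne\gamma\subset\bar\sigma$, and put $B=(A/\sigma)_\gamma$. There is $b^*\in\Omega$ such that, for all sufficiently small $z\in\mathbb R^\gamma$, the equation $F_A(h)=b^*+F_B(z)$ has a solution with $h_\gamma=z$.*

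*Proof.* Take $x$ as in (5.2), and let $\nu=\bar\sigma\setminus\gamma$. Put $h^*=x-\delta\mathbf 1_\nu$, with $\delta>0$ so small that $b^*=F_A(h^*)=Ax-\delta\mathbf 1_\nu$ is positive. The right side of the first equation in (5.3) vanishes at $b^*$. That equation therefore holds for $b=b^*+F_B(z)$ and $h_\gamma=z$. The other two equations define $h_\sigma$ and $h_\nu$, and the resulting $h$ tends to $h^*$ as $z\to0$. ∎

*Proof of Proposition 3.3.* Suppose that responses are unique. Some state is attainable, so $[n]$ is attainable and $\rho(W_{\mathcal E_{\mathcal U}})<1$. If $\beta=1-W^\sigma_{jj}\le0$ for an attainable $\sigma$, then $F_\beta(z)=F_\beta(\beta z)$ for $z>0$. Lemma 5.3 with $\gamma=\{j\}$ then gives two fixed points for one positive input, a contradiction.

Conversely, assume the two conditions, and let $\sigma$ be attainable. Each principal minor of $A/\sigma$ is a product of factors

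$$\det A_{\tau\cup\{j\}}/\det A_\tau=1-W^\tau_{jj}$$

with $\tau\supset\sigma$. These factors are positive, so $A/\sigma$ is a $P$-matrix.

Let $H=F_A^{-1}(\Omega)$. This set is non-empty because $[n]$ is attainable. The map $F_A:H\to\Omega$ is a local homeomorphism by (5.3) and is proper by (5.1). It is therefore a covering map.

The segment from any $h\in H$ to $[h]_+$ lies in $H$, and $\{x\ge0\mid Ax>0\}$ is convex. Hence $H$ is connected. Since $\Omega$ is simply connected, the covering is a homeomorphism. ∎

For a network with unique responses, write $h(b)=Wx(b)+b$. Lemma 5.3 now takes the form

$$h_\gamma(b^*+q)=F_B^{-1}(q)\quad\text{for all small }q\in\mathbb R^\gamma. \tag{5.4}$$

By homogeneity, the activity patterns of $B$ along any bounded segment in $\mathbb R^\gamma$ are reproduced by the neurons in $\gamma$ along a segment in $\Omega$.

### 5.3. Proofs of Theorems 3.4 and 3.5

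The following minimum principle does not require unique responses.

**Lemma 5.4.** *Let $h(t)$, $0\le t\le1$, be a continuous path such that $b(t)=F_A(h(t))$ is affine in $t$. Suppose that $h_i(0),h_i(1)>0$. Suppose also that whenever $h_i(t)\le0$, the support $\sigma$ of $[h(t)]_+$ satisfies $W^\sigma_{ii}<1$ and $W^\sigma_{ij}\le0$ for all $j\notin\sigma\cup\{i\}$. Then $h_i(t)>0$ for all $t$.*

*Proof.* Suppose that $\min_t h_i(t)\le0$. Let $t_0\in(0,1)$ be the smallest minimizer, and let $\sigma$ be the support at $t_0$. The neurons of $\sigma$ remain active near $t_0$, so (3.1) gives

$$f(h_i(t))=\ell(t)+\sum_{j\notin\sigma\cup\{i\}}W^\sigma_{ij}[h_j(t)]_+ .$$

Here $\ell$ is affine, and $f(y)=y-W^\sigma_{ii}[y]_+$ is strictly increasing. The sum is non-positive and vanishes at $t_0$. Near $t_0$ we thus have

$$\ell(t)\ge f(h_i(t))\ge f(h_i(t_0))=\ell(t_0).$$

An affine function with a local minimum is constant. Hence $h_i$ is constant near $t_0$, contrary to the choice of $t_0$. ∎

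*Proof of Theorem 3.4.* For sufficiency, apply Proposition 3.3 and Lemma 5.4 to the segment joining two points of $U_i$.

For necessity, suppose that $W^\sigma_{ij}>0$, where $\sigma$ is attainable and $j\ne i$. Let $\gamma=\{i,j\}$ and $B=(A/\sigma)_\gamma$, so that $B_{ij}<0$. Listing $i$ first, put $p=F_B(\varepsilon,-L)$ and $p'=F_B(\varepsilon,1)$. Then

$$p+p'=\big(2\varepsilon B_{ii}+B_{ij},\;2\varepsilon B_{ji}+B_{jj}-L\big),$$

which is negative for small $\varepsilon>0$ and large $L$. So the $i$-th coordinate of $F_B^{-1}$ is positive at $p$ and $p'$, and negative at their midpoint. By (5.4), $U_i$ is not convex. ∎

*Proof of Theorem 3.5.* The second assertion follows from the first and Lemma 5.4. To prove the first, let $\sigma$ be attainable with $|\mathcal E\setminus\sigma|\ge3$, and suppose that $W^\sigma_{ij}>0$ with $i\in\mathcal E$ and $j\ne i$. We construct a segment with a non-convex code.

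Choose a three-element set $\kappa\subset\mathcal E\setminus\sigma$ that contains $i$, and that also contains $j$ if $j$ is excitatory. Put

$$\gamma=\kappa\cup\{j\},\qquad \eta=\gamma\setminus\{j\},\qquad B=(A/\sigma)_\gamma,\qquad a=B_{\eta j}.$$

Then $B$ is a $P$-matrix and $a_i<0$.

*Step 1.* We label the elements of $\kappa$ by $1,2,3$ and find $y\in\mathbb R^\gamma$ such that $w=By$ satisfies

$$y_1=0,\qquad w_1<0,\qquad y_k>0\text{ and }w_k>0\text{ for all }k\ne1. \tag{5.5}$$

Since $-a$ has a positive coordinate, so does $F_{B_\eta}^{-1}(-a)$. Label such a coordinate $1$, and label the other elements of $\kappa$ by $2,3$. Put $\eta'=\eta\setminus\{1\}$ and $z=F_{B_{\eta'}}^{-1}(-a_{\eta'})$. Define

$$y_1=0,\qquad y_{\eta'}=[z]_+,\qquad y_j=1.$$

Then $w_{\eta'}=[-z]_+\ge0$. If $w_1\ge0$, the vector $(-w_1,z)$ would be a preimage of $-a$ under $F_{B_\eta}$ with non-positive first coordinate. This contradicts the labeling, so $w_1<0$.

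We have $y_kw_k=0$ for all $k\ne j$, so Lemma 5.1(2) gives $w_j>0$. By Lemma 5.1(1), there is a positive vector on $\gamma\setminus\{1\}$ whose image under $B_{\gamma\setminus\{1\}}$ is positive. Adding a small multiple of it to $y$ gives (5.5).

*Step 2.* Define $z^0,z^1\in\mathbb R^\gamma$ by

$$z^0_1=z^1_1=0,\qquad (z^0_2,z^1_2)=(y_2,-w_2),\qquad (z^0_k,z^1_k)=(-w_k,y_k)\quad\text{for }k\ne1,2.$$

Their positive parts add up to $y$, and their negative parts add up to $w-w_1e_1$. Therefore $F_B(z^0)+F_B(z^1)=w_1e_1$. It follows that the preimage of $(1-t)F_B(z^0)+tF_B(z^1)$ is

$$\zeta(t)=\begin{cases}(1-2t)z^0+tw_1e_1,&0\le t\le\frac12,\\[2pt] (2t-1)z^1+(1-t)w_1e_1,&\frac12\le t\le1.\end{cases}$$

This path satisfies

$$\zeta_2>0>\zeta_3\text{ on }[0,\tfrac14],\qquad \zeta_1<0\text{ on }[\tfrac14,\tfrac34],\qquad \zeta_3>0>\zeta_2\text{ on }[\tfrac34,1]. \tag{5.6}$$

*Step 3.* Move the endpoints of the segment to $F_B(z^0+\varepsilon e_1)$ and $F_B(z^1+\varepsilon e_1)$. For small $\varepsilon>0$, the inequalities (5.6) persist, by the continuity of $F_B^{-1}$ and compactness.

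Neuron $1$ is now active near both ends. Whenever it is active, exactly one of the neurons $2,3$ is active, and both possibilities occur. By (5.4), the same holds along an open segment in $\Omega$. The code of that segment is not convex by (C2). ∎

*Proof of Corollary 3.6.* The doubled network has unique responses, and its receptive fields are $U_i\times\Omega$ and $\Omega\times U_i$. If these open sets are convex, their intersections with $X$ give a convex realization of the code.

Otherwise, $W$ has an attainable state $\sigma$ that is not competitive, and $\sigma$ omits at least one excitatory neuron. By Propositions 3.1 and 3.3, the state $\mathcal I\cup\mathcal E_{\mathcal U}$ is attainable in the second copy, and it omits at least two. The union of these states is attainable and is not competitive. Theorem 3.5 then gives a non-convex code. ∎

### 5.4. Proof of the graph rule

*Proof of Theorem 3.7.* Under weak coupling, $\rho(W_\tau)<1$ and $\det A_\tau>0$ for all $\tau$. In particular, the spectral condition of Proposition 3.1 always holds. For distinct $i,j\notin\sigma$ we have

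$$-W^\sigma_{ij}\det A_\sigma=\det\begin{pmatrix}A_\sigma&A_{\sigma j}\\A_{i\sigma}&A_{ij}\end{pmatrix}.$$

Expand this determinant and group the permutations by their cycle through the last index. The result is Mason's formula [18]:

$$W^\sigma_{ij}=\sum_\pi W(\pi)\,\frac{\det A_{\sigma\setminus\pi}}{\det A_\sigma}. \tag{5.7}$$

The sum is over the simple paths $\pi$ from $j$ to $i$ with interior vertices in $\sigma$, and $W(\pi)$ is the product of the weights along $\pi$.

If $\sigma$ is attainable, both $i$ and $j$ are inhibited by members of $\sigma$. Any positive term in (5.7) then comes from a facilitating path. When no such path ends at $i$, Theorem 3.4 shows that $U_i$ is convex.

Conversely, let $\pi$ be a facilitating path from $j$ to $i$ with $r$ arcs. Give these arcs magnitude $1/n$, and give the other arcs of $G$ magnitude $\delta$. For small $\delta$ the network is weakly coupled, and $\sigma=[n]\setminus\{i,j\}$ is attainable. By (5.7), $W^\sigma_{ij}\to n^{-r}>0$ as $\delta\to0$. Hence $U_i$ is not convex for small $\delta$. ∎

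### 5.5. Proofs of Theorems 3.9 and 3.10

In both theorems $W_{\mathcal I}=0$ and $\rho(W_{\mathcal E_{\mathcal U}})<1$. By Proposition 3.1, the attainable states are the sets $\sigma_0\cup\eta$ with $\eta\subset\mathcal E_{\mathcal I}$. Moreover,

$$I-W^{\sigma_0\cup\eta}=K/\eta .$$

Proposition 3.3 shows that responses are unique if and only if $K$ is a $P$-matrix.

*Proof of Theorem 3.9.* Every inverse $M$-matrix is a $P$-matrix. The claim now follows from Theorem 3.4 and Lemma 5.2. ∎

*Proof of Theorem 3.10.* Put $m=|\mathcal E_{\mathcal I}|$. The entry $(K/\eta)_{ij}$ depends only on $K_{\eta\cup\{i,j\}}$. By Lemma 5.2, condition 3 is therefore equivalent to

$$K/\eta\ge0\quad\text{whenever }|\eta|\le m-3. \tag{5.8}$$

The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ is Theorem 3.5. For $4\Rightarrow1$, use (C1) in the first case and the realization by the sets $U_i\cap X$ in the second.

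It remains to prove $3\Rightarrow4$. Assume (5.8) and $\mathcal E\notin\mathcal C(W,X)$. Uninhibited neurons have $U_i=\Omega$, so fix $i\in\mathcal E_{\mathcal I}$ and put $T=\mathcal E_{\mathcal I}\setminus\{i\}$. Call $j\in T$ *exceptional* if $(K/(T\setminus\{j\}))_{ij}<0$.

*Step 1: there is at most one exceptional index.* Suppose that $j\neq k$ are both exceptional. The matrix $B=K/(T\setminus\{j,k\})$ is nonnegative by (5.8), and

$$B_{ij}B_{kk}<B_{ik}B_{kj},\qquad B_{ik}B_{jj}<B_{ij}B_{jk}.$$

These inequalities force $B_{ij},B_{ik}>0$. Multiplying them gives $B_{jj}B_{kk}<B_{jk}B_{kj}$, which is impossible for a $P$-matrix.

If no index is exceptional, then $U_i$ is convex by Theorem 3.4. We may thus assume that there is exactly one, say $j$. Take a segment in $X$ with both endpoints in $U_i$.

*Step 2: wherever $i$ is silent on this segment, all of $T\setminus\{j\}$ is active.* Restrict $x=[h]_+$ and $w=[-h]_+$ to $\mathcal E_{\mathcal I}$. By (3.1) with $\sigma=\sigma_0$, the vector $q=Kx-w$ is a linear function of $b$. For $\eta\subset T$, put $\lambda=K_{i\eta}K_\eta^{-1}$. Then

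$$q_i-\lambda q_\eta=\sum_{k\in\mathcal E_{\mathcal I}\setminus\eta}(K/\eta)_{ik}x_k+\sum_{k\in\eta}\lambda_kw_k-w_i. \tag{5.9}$$

Eliminating the other unknowns from $\lambda K_\eta=K_{i\eta}$ gives

$$\lambda_k=\frac{(K/(\eta\setminus\{k\}))_{ik}}{(K/(\eta\setminus\{k\}))_{kk}}.$$

Suppose that $\eta$ is neither $T$ nor $T\setminus\{j\}$. By (5.8) and Step 1, all coefficients in the two sums of (5.9) are nonnegative. The coefficient of $x_i$ is positive. The left side is therefore positive at both endpoints, and hence along the whole segment.

At an input with support $\sigma_0\cup\eta$, the right side would equal $-w_i\le0$. So this support does not occur on the segment, which proves the claim.

*Step 3: neuron $i$ is never silent on the segment.* Otherwise, take a connected component of the closed set on which it is silent. Arbitrarily close to this component, on each side, there are inputs at which $i$ is active. By Step 2 and continuity, we can choose them so that all of $T\setminus\{j\}$ is active too.

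Since $\mathcal E$ is not a codeword, both inputs have support $[n]\setminus\{j\}$. The inputs with a given support form a convex set, because $F_A$ is linear on each orthant. So $i$ is active everywhere between these two inputs, a contradiction. ∎

### 5.6. Proof of Theorem 3.11

The inhibitory neuron is always active, and $K=I-W_{\mathcal E}+g\mathbf 1\mathbf 1^T$. Inequality (3.2) implies $(2s-1)\omega<1$. For $\tau\subset\mathcal E$ with $|\tau|\le2s$, all row and column sums of $W_\tau$ are thus less than $1$, so $\|W_\tau\|_2<1$. Hence $y^TK_\tau y>0$ for $y\ne0$, and $K_\tau$ is a $P$-matrix.

Consider two $s$-sparse fixed points for the same input, and let $\tau$ be the union of their excitatory supports. Both solve

$$F_{K_\tau}(h_\tau)=b_\tau-ub_{\mathcal I}\mathbf 1,$$

so they coincide. A limit of $s$-sparse fixed points is again an $s$-sparse fixed point. Together with (5.1), this shows that the sparse fixed point depends continuously on $b\in X$.

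Let $\sigma$ consist of the inhibitory neuron and a set $\eta$ of at most $s$ excitatory neurons. Put $R=(I-W_\eta)^{-1}\ge0$. Eliminating first $\eta$ and then the inhibitory neuron gives, for all $i,j\notin\sigma$,

$$W^\sigma_{ij}=W_{ij}+W_{i\eta}RW_{\eta j}-\mu\,(1+W_{i\eta}R\mathbf 1)(1+\mathbf 1^TRW_{\eta j}),\qquad \frac1\mu=\frac1g+\mathbf 1^TR\mathbf 1 . \tag{5.10}$$

The geometric series for $R$ gives $\mathbf 1^TR\mathbf 1\le s/(1-(s-1)\omega)$, so $\mu\ge\omega$ by (3.2). On the other hand,

$$W_{ij}+W_{i\eta}RW_{\eta j}\le\omega\,(1+W_{i\eta}R\mathbf 1).$$

Therefore $W^\sigma_{ij}\le0$, including when $i=j$. Lemma 5.4 now gives convexity.

For the converse, let $\mathcal E=\eta\sqcup\{i,j\}$ with $|\eta|=s$. Give weight $\omega$ to the synapse $j\to i$ and to all synapses within $\eta$, and set the remaining entries of $W_{\mathcal E}$ to zero. Then $\|W_{\mathcal E}\|_2=(s-1)\omega<1$. Both $I-W_{\mathcal E}$ and $K$ are thus $P$-matrices, so the Ground Assumption holds and responses are unique.

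Here $\mathbf 1^TR\mathbf 1=s/(1-(s-1)\omega)$, and (5.10) reads $W^\sigma_{ij}=\omega-\mu$. This is positive when (3.2) fails, so $U_i$ is not convex by Theorem 3.4. ∎

### 5.7. Proof of Theorem 3.12

Every excitatory neuron is inhibited, so the right side $q$ of (3.3) ranges over all of $\mathbb R^{\mathcal E}$ as $b$ ranges over $\Omega$. Since $q$ is linear in $b$, we may test convexity in the variable $q$.

Call a diagonal matrix $D$ *admissible* if its entries $D_k$ lie in the interval $\phi'(\mathbb R)$, which contains $[0,\sup\phi')$. Each matrix $I-JD$ with $D$ admissible is a Jacobian of $\Phi$. Its determinant is nonzero and equals $1$ at $D=0$, so it is positive. Put

$$C(D)=(I-JD)^{-1}J,\qquad N_{ij}(D)=C_{ij}(D)\det(I-JD)\quad(i\ne j).$$

By Cramer's rule, $N_{ij}$ is the determinant of $I-JD$ with column $i$ replaced by column $j$ of $J$. It is therefore affine in each $D_k$ and independent of $D_i$ and $D_j$.

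*Step 1.* We show that condition 2 is equivalent to

$$N_{ij}(D)\le0\quad\text{for all }i\ne j\text{ and all admissible }D. \tag{5.11}$$

Let $0<g<\sup\phi'$, and let $D^\eta$ equal $g$ on $\eta$ and $0$ elsewhere. The principal minors of $I-gJ$ are the numbers $\det(I-JD^\eta)$, so $I-gJ$ is a $P$-matrix. Block elimination gives

$$\big((I-gJ)/\eta\big)_{ij}=-g\,C_{ij}(D^\eta)\quad\text{for distinct }i,j\notin\eta.$$

By Lemma 5.2, $I-gJ$ is an inverse $M$-matrix exactly when all $N_{ij}$ are non-positive at the vertices of $[0,g]^{\mathcal E}$. A function that is affine in each variable attains its maximum over a cube at a vertex. Letting $g\to\sup\phi'$ proves the equivalence.

*Step 2.* Fix $i$ and $h$. Let $D_k=\phi'(h_k)$ for $k\ne i$, let $D_i=0$, and let $\lambda$ be row $i$ of $(I-JD)^{-1}$. For another point $h'$, put

$$\Delta_k=\phi(h'_k)-\phi(h_k)-D_k(h'_k-h_k).$$

Then $\Phi(h')-\Phi(h)=(I-JD)(h'-h)-J\Delta$. By the mean value theorem, $\Delta_i=\delta(h'_i-h_i)$ for some $\delta\in\phi'(\mathbb R)$. Hence

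$$\lambda\big(\Phi(h')-\Phi(h)\big)=\big(1-\delta C_{ii}(D)\big)(h'_i-h_i)-\sum_{j\ne i}C_{ij}(D)\Delta_j . \tag{5.12}$$

The first coefficient is positive, because

$$1-\delta C_{ii}(D)=\frac{\det\big(I-J(D+\delta e_ie_i^T)\big)}{\det(I-JD)}.$$

*Step 3: sufficiency.* Assume conditions 1 and 2. For $j\neq i$ we have $\Delta_j\ge0$ and $C_{ij}(D)\le0$. By (5.12), $h'_i>h_i$ implies $\lambda\Phi(h')>\lambda\Phi(h)$.

The row $\lambda$ does not depend on $h'$. So $\Phi(h)$ cannot lie between two inputs at which the $i$-th coordinate of $\Phi^{-1}$ exceeds $h_i$. All superlevel sets of this coordinate are therefore convex. Since $\phi$ is nondecreasing, the same holds for $x_i=\phi(h_i)$.

*Step 4: necessity.* Suppose that each set $\Phi(\{h_i>0\})$ is convex. Then so is its closure $\Phi(\{h_i\ge0\})$. Let $h_i=h'_i=0$. Since $\phi'(0)=0$, the row $\lambda$ is the gradient of the $i$-th coordinate of $\Phi^{-1}$ at $\Phi(h)$. That coordinate vanishes at $\Phi(h)$ and is nonnegative on the segment to $\Phi(h')$. The left side of (5.12) is thus nonnegative.

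If $h'$ differs from $h$ only in a coordinate $j\ne i$, we obtain

$$C_{ij}(D)\,\Delta_j\le0. \tag{5.13}$$

Taking $h_j=0$ and $h'_j=1$ gives $\Delta_j=\phi(1)>0$, and so $N_{ij}(D)\le0$. The other coordinates of $h$ are arbitrary, and $N_{ij}$ does not depend on $D_i$ or $D_j$. This proves (5.11), and hence condition 2.

Finally, choose $i\ne j$ with $J_{ij}\ne0$, and let $h_k=0$ for all $k\ne j$. Then $N_{ij}(D)=N_{ij}(0)=J_{ij}$, which is negative by (5.11). By (5.13), $\Delta_j\ge0$ for all $h_j$ and $h'_j$. Thus $\phi$ lies above all its tangent lines and is convex. ∎

## Appendix A. The complexity of testing convexity

*Proof of Proposition 3.8.* An attainable state together with a positive effective synapse as in Theorem 3.4 certifies non-convexity. Under weak coupling this certificate can be checked in polynomial time, so the problem is in coNP.

For hardness, we use the NP-complete problem of deciding whether a graph on $N$ vertices has a dominating set of size at most $k$, where $1\le k\le N$ [13]. Let $\varepsilon=1/(10N^2)$. Take two excitatory neurons $i,j$, one inhibitory neuron for each vertex, and one further inhibitory neuron $0$. The nonzero weights are

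$$W_{i0}=W_{j0}=-\varepsilon,\qquad W_{ij}=(k+\tfrac12)\varepsilon^2,\qquad W_{vj}=\varepsilon,\qquad W_{iv}=-\varepsilon,\qquad W_{uv}=-\varepsilon,$$

for all vertices $v$ and all neighbors $u$ of $v$. There are at most $6N^2$ such weights, each of magnitude at most $\varepsilon$, so the network is weakly coupled.

By Proposition 3.1, a state $\sigma$ is attainable exactly when it contains $0$ and its vertices form a dominating set $\tau$. All effective synapses onto $j$ vanish, because $j$ receives input only from $0$, which receives none.

The matrix $R=(I-W_\tau)^{-1}$ satisfies $\|R-I\|_\infty\le1/(9N)$. Whenever the neurons involved lie outside $\sigma$, we have

$$W^\sigma_{iv}=-\varepsilon\big(1+\mathbf 1^TRW_{\tau v}\big)<0,\qquad W^\sigma_{ij}=\varepsilon^2\big(k+\tfrac12-\mathbf 1^TR\mathbf 1\big).$$

Since $\mathbf 1^TR\mathbf 1$ differs from $|\tau|$ by at most $1/9$, the second entry is positive exactly when $|\tau|\le k$. By Theorem 3.4, some receptive field is non-convex if and only if the graph has a dominating set of size at most $k$. ∎
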